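\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\He}{\mathrm{He}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\corr}{corr}

\begin{document}
\title{Linear estimation under unknown nonlinear transform with a fixed design: the tradeoff between samples and coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the estimation of $\beta^*\in\R^p$ from $n$ one-bit responses that depend on $\la x_i,\beta^*\ra$ through an unknown link function. If the first nonconstant Hermite component of the link has order $k\ge3$ and the covariates are independent Gaussians, the known efficient methods use about $p^{k/2}$ samples. We show that for a generic $\beta^*$ this threshold is governed by the coherence $\mu$ of the design. Every deterministic design that meets two checkable conditions on its Gram matrix has threshold $\mu^{-k}$. Above it a polynomial time spectral method succeeds without knowing the link, and below it all low-degree polynomials in the responses fail. This gives the exponent $k/2$ for Toeplitz, coded Hadamard and rank-one designs. Our lower bound applies to every design of small coherence, and we construct designs that attain it. Up to arbitrarily small powers of $p$, the best sample size at coherence $\mu$ is $p\mu^{2-k}$ among isotropic designs and $\max\{p,\mu^{-k}\}$ among all designs.
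\end{abstract}

\section{Introduction}

Suppose that $y_1,\dots,y_n\in\{-1,1\}$ are independent given $\beta^*\in\R^p$, and that
\begin{equation}\label{model}
\mathbb P(y_i=1\mid\beta^*)=\tfrac12 f(\la x_i,\beta^*\ra)+\tfrac12 .
\end{equation}
The link $f:\R\to[-1,1]$ is measurable, not almost everywhere constant, and otherwise unknown. We want to estimate the line spanned by $\beta^*$.

Yi, Wang, Caramanis and Liu \cite{YWCL} gave a spectral estimator for this model under two assumptions: the $x_i$ are independent standard Gaussian vectors, and $f$ satisfies a moment condition. Let $\He_j$ be the monic Hermite polynomials, and put
\[
b_j=\E[f(Z)\He_j(Z)],\quad Z\sim\mathcal N(0,1),\qquad k=\min\{j\ge1:b_j\ne0\}.
\]
We call $k$ the \emph{exponent} of $f$. The moment condition of \cite{YWCL} is $b_1^2\ne b_0b_2$, which forces $k\le2$. The role of the link has since been settled for Gaussian covariates. Order $p$ samples identify $\beta^*$, but for $k\ge2$ the threshold for efficient algorithms is $p^{k/2}$ in the statistical query and low-degree models \cite{DPLB}.

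The role of the design is much less clear. In signal processing the covariates are usually structured and dependent, and they are often chosen by the experimenter. The sharp results for $k\ge3$ use both independence and rotation invariance. A central limit theorem does not transfer them, because the signal in a typical fixed direction has size $p^{-k/2}$, far below the error of a normal approximation. We therefore ask which property of a design determines the threshold, and how far a good design can lower it.

We treat the matrix $X$ with rows $x_i^\top$ as fixed and draw $\beta^*$ at random. Some such averaging is necessary: if $X$ has entries $\pm1$ and $f$ is even, all coordinate vectors $\beta^*$ produce the same responses in law. Write
\[
K=XX^\top/p,\qquad \Sigma=X^\top X/n .
\]
The \emph{coherence} of the design is $\max_{i,j}|K_{ij}-\delta_{ij}|$. It is about $p^{-1/2}$ for a Gaussian design, which is the smallest possible order when $n\ge2p$. We call a design \emph{isotropic} if $\|\Sigma\|\le p^{o(1)}$.

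\medskip\noindent{\bf Main contributions.}
Our first result is a polynomial time estimator for deterministic designs of coherence about $\mu$ (Theorem \ref{thm:upper}). Under two spectral conditions on $K$, it recovers the direction of $\Sigma\beta^*$ from $\mu^{-\max\{k,2\}-\eps}$ samples. When $\mu=p^{-1/2}$ it recovers $\beta^*$ itself. The conditions involve only pairwise inner products and are the same for all $k$. The higher moments of the design need not resemble Gaussian ones, and $f$ need not be continuous.

Second, we prove a matching lower bound for estimators that are low-degree polynomials in the responses (Theorem \ref{thm:lower}). Their coefficients may depend on $X$ and $f$ in any way, so unlimited preprocessing of the design is allowed.

Third, we construct designs that attain the lower bound at every level of coherence (Theorem \ref{thm:design}). For $k\ge3$, the three results give the following thresholds for estimating $\beta^*$, up to arbitrarily small powers of $p$.
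\begin{center}
\begin{tabular}{ll}
\hline
Design & Sample size\\
\hline
every design satisfying (A)--(C) below with $\mu=p^{-1/2}$ & $p^{k/2}$\\
the best isotropic design of coherence $p^{-\gamma}$, $0<\gamma\le1/2$ & $p^{1+\gamma(k-2)}$\\
the best design of coherence $p^{-\gamma}$, $0<\gamma\le1/2$ & $p^{\max\{1,\gamma k\}}$\\
\hline
\end{tabular}
\end{center}
Thus incoherence, normally a virtue in a sensing matrix, forces the computational gap. Correlations as small as $p^{-1/k}$ can remove the gap, but only in an anisotropic design.

Our results identify exponents, not constants or logarithms. The error we prove for a general design is polynomially small, but it is not the rate $\sqrt{p/n}$ known for Gaussian designs. We do not treat sparse $\beta^*$.

\medskip\noindent{\bf Related works.}
For Gaussian covariates the exponent $k$ appears in \cite{DH,BGJ}. For binary responses it equals the generative exponent of Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB}, whose low-degree bound concerns testing. The closest extension is that of Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS} to independent spherically symmetric covariates. Multi-index versions are in \cite{DLB,LM}. Without spherical symmetry, \cite{BPZ} treats independent covariates with nearly Gaussian projections when $k\le2$, and \cite{SGD} studies gradient descent under product measures. Anisotropy \cite{MWSE} and random shifts \cite{CMM} are known to make learning easier. Our lower bound limits what such devices can achieve at a given coherence.

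The idea that a generic direction can replace distributional assumptions in inverse regression \cite{Li} goes back to Hall and Li \cite{HL}. It also underlies universality theorems for structured sensing matrices with $n$ proportional to $p$, in phase retrieval \cite{DB} and linear regression \cite{DSL}. Those results do not address the regime $n\approx p^{k/2}$.

Our estimator is a tensor network in the sense of \cite{MW,KMW}, analyzed through two moments as in \cite{HS}. Its error terms are bounded by the counting argument for quasirandom graphs \cite{CGW}. The lower bound starts from the cumulant method of Schramm and Wein \cite{SW}, written as a dual certificate as in \cite{SoW}. One of our designs uses the staircase mechanism of \cite{ABM}.

\section{Example designs}\label{sec:ex}

We describe the designs that serve as running examples. Each comes with a scale $\mu$, which equals $p^{-1/2}$ except in the first example.

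\subsection{Independent covariates}
Let $x_i=\Sigma_0^{1/2}\xi_i$, where the entries of the $\xi_i$ are i.i.d.\ sub-Gaussian with mean zero and variance one, and $\tr\Sigma_0=p$. We set $\mu^2=\tr(\Sigma_0^2)/p^2$ and assume $\|\Sigma_0\|=O(p\mu^2)$. This covers every well-conditioned $\Sigma_0$. It also covers covariances in which $d\ll p$ equal leading eigenvalues carry half of the trace, and then $\mu\asymp d^{-1/2}$.

\subsection{Wiener systems}
A linear filter $\beta^*$ driven by independent random signs $\xi_1,\xi_2,\dots$ and followed by an unknown nonlinearity gives \eqref{model} with $x_i=(\xi_{i+p-1},\dots,\xi_i)$. The matrix $X$ is Toeplitz.

\subsection{Coded and rank-one measurements}
In the coded Hadamard design, $X$ stacks $n/p$ copies of a Hadamard matrix, and the columns of each copy are multiplied by independent random signs. In the rank-one design, $x_i=a_i\otimes a_i'$ with $a_i,a_i'$ independent and uniform on $\{-1,1\}^{\sqrt p}$.

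\subsection{Mutually unbiased bases}
If $p$ is a power of $4$, there are $p/2+1$ explicit orthonormal bases of $\R^p$ such that vectors from different bases have inner product $\pm p^{-1/2}$ \cite{CCKS}. The union of any $n/p$ of them, scaled by $\sqrt p$, is a design with no randomness. It can be large enough for $k=3$.

\section{Main results}

Throughout, $\beta^*$ is either uniform on the unit sphere or distributed as $\mathcal N(0,I_p/p)$. We call these the spherical and Gaussian priors. We write $\|\cdot\|$ for Euclidean and operator norms and $\avg$ for a uniform average. The constant $C$ may change from line to line, and $\eps\in(0,1]$ is fixed.

\subsection{Conditions for success}

\begin{definition}\label{def:cond}
Let $p^{-1/2}\le\mu\le1/2$, $L\ge2+\log(1/\mu)$ and $0\le\eta\le1$. Let $R$ be the $n\times n$ matrix with zero diagonal and $R_{ij}=K_{ij}^2/\mu^2-1$ for $i\ne j$. We consider the conditions
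\[
\text{(A)}\ \ \max_{i,j}|K_{ij}-\delta_{ij}|\le L\mu,\qquad
\text{(B)}\ \ \|K\|\le Ln\mu^2,\qquad
\text{(C)}\ \ \|R\|\le\eta n,
\]
and the following weak form of (C):
\[
\text{(C$'$)}\ \ \avg_{i\ne j}K_{ij}^2\ge\mu^2/2 .
\]
\end{definition}

One should think of $L$ as polylogarithmic. When $\mu=p^{-1/2}$, condition (B) says $\|\Sigma\|\le L$. In that case (C$'$) follows from (A) if $L\mu\le1/10$ and $n\ge5p$, because $\|K\|_F^2\ge(\tr K)^2/p$. Condition (C) prevents the design from splitting into orthogonal pieces. Consistency requires a condition of this kind, since an even link hides the relative sign of two such pieces.

\begin{lemma}\label{lem:ex}
Suppose $\mu\le p^{-\eps}$ and $\mu^{-2-\eps}\le n\le p^{1/\eps}$. With probability tending to one as $p\to\infty$, each design of Section \ref{sec:ex} satisfies (A), (B) and (C) with $L=\log^3p$ and $\eta=\mu^{\eps/5}$.
\end{lemma}
\begin{proof} See \S\ref{pf:ex}.\end{proof}

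\subsection{Graph moment estimator}

Fix an order $k$. Put $\ell=1$ if $k=1$ and $\ell=\lceil1/\eps\rceil+2$ otherwise, and let $v=v_k=2k\ell$. Split $[n]$ at random into classes $V_1,\dots,V_v$ of size $\lfloor n/(2v)\rfloor$ and a remainder $V_0$. Let $\bar y$ be the mean response on $V_0$. For $i\notin V_0$, draw independent signs $s_i\in\{-1,1\}$ with means
\[
(y_i-\bar y)/2 .
\]
As in \cite{YWCL}, we work with differences of responses. Here they remove the unknown constant $b_0$.

Let $H_0$ be the graph on $\{1,\dots,2k\}$ that joins every two vertices of opposite parity, except $1$ and $2k$. Define
\begin{equation}\label{eq:M}
M_1=\avg_{i_1\in V_1,\dots,i_{2k}\in V_{2k}} s_{i_1}\cdots s_{i_{2k}}\Big(\prod_{ab\in H_0}\la x_{i_a},x_{i_b}\ra\Big)\,x_{i_1}x_{i_{2k}}^\top .
\end{equation}
Define $M_2,\dots,M_\ell$ in the same way from the following groups of $2k$ classes. The estimator and its target are
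\[
P_k=(p\mu^2)^{-kv/2}M_1M_2\cdots M_\ell,\qquad t=\frac{\Sigma\beta^*}{\mu\sqrt p}.
\]
Computing $P_k$ takes time polynomial in $n$ and $p$, with an exponent that depends on $k$ but not on $\eps$.

The matrix \eqref{eq:M} contracts $2k$ empirical tensors $\avg_i s_ix_i^{\otimes k}$ along the edges of $H_0$. What matters is that $H_0$ is a \emph{simple} graph. The partial traces and unfoldings of \cite{DPLB,JKMS} correspond to loops and multiple edges. Multiple edges bring in entrywise powers of $K$, whose spectra vary greatly between designs. With a simple graph, the competing terms contain some entry of $K$ exactly once, and (B) makes them cancel.

\begin{lemma}\label{lem:P}
There is $C=C(k,\eps)$ with the following property. Suppose that $b_1=\dots=b_{k-1}=0$, that (A), (B) and (C) hold, that $L^C\mu\le1$, and that $n\ge\mu^{-\max\{k,2\}-\eps}$. Then under either prior
\[
\E\big\|P_k-(b_k/2)^v\,tt^\top\big\|_F^2+\E(\|t\|^2-1)^2\le L^C(\eta+\mu^\eps).
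\]
\end{lemma}
\begin{proof} See \S\ref{pf:P}.\end{proof}

\subsection{Recovery from a fixed design}

Lemma \ref{lem:P} allows $b_k=0$, so the exponent can be read off from the data.

\medskip\noindent{\bf Algorithm 1.} The inputs are the data, $\mu$, $L$, $\eps$ and an upper bound $k_0$ on the exponent.
\begin{enumerate}
\item Compute $P_1,\dots,P_{k_0}$.
\item Let $j$ be the first index with $\|P_j\|_F\ge\frac12(2L)^{-v_j}$, or $j=k_0$ if there is none.
\item Output a leading left singular vector $\widehat\beta$ of $P_j$.
\end{enumerate}

To measure weak recovery of a random vector $w$ by a random matrix $P$, we use
\[
\corr(P,w)=\frac{\E[w^\top Pw]}{(\E\|P\|_F^2\cdot\E\|w\|^4)^{1/2}} .
\]

\begin{theorem}\label{thm:upper}
There is $C=C(k_0,\eps)$ such that the following holds under either prior. Let $f$ have exponent $k\le k_0$, with $|b_k|\ge1/L$. Let $X$ be any design satisfying (A) and (B), with
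\[
n\ge\mu^{-\max\{k,2\}-\eps}.
\]
(a) If (C) holds, then
\[
\E\sin^2\angle(\widehat\beta,\Sigma\beta^*)\le L^C(\eta+\mu^\eps).
\]
If also $\mu=p^{-1/2}$, the same bound holds with $\beta^*$ in place of $\Sigma\beta^*$.

\noindent(b) If (C$'$) holds and $L^C\mu\le1$, then $\corr(P_k,\Sigma\beta^*)\ge L^{-C}$.
\end{theorem}
\begin{proof} See \S\ref{pf:upper}.\end{proof}

\noindent{\bf Implications for example designs.}
For every design of Section \ref{sec:ex} with $\mu=p^{-1/2}$, and every fixed link of exponent $k\ge2$, a sample of size $p^{k/2+\eps}$ gives error $p^{-c}$ with probability tending to one, for some $c>0$. For any design as in part (a) with $\Sigma$ well conditioned, $\Sigma^{-1}\widehat\beta$ estimates the direction of $\beta^*$. The proof uses only that $y_i\in[-1,1]$, so it applies to a general single-index model after a bounded transformation of the response.

\subsection{Low-degree lower bound}

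An \emph{estimator of degree $D$} is a $p\times p$ matrix whose entries are polynomials of degree at most $D$ in $y_1,\dots,y_n$. Its coefficients may be arbitrary functions of $X$ and $f$. Failure of such estimators is standard evidence of computational hardness \cite{SW}, although it does not rule out all polynomial time algorithms.

\begin{theorem}\label{thm:lower}
Let $f$ have exponent $k\ge3$ and satisfy $|f|\le1-m$ for some $m>0$. Let $\beta^*$ have the Gaussian prior, and let $X$ be any design satisfying (A). For $D\ge2$ put $Q=(LD/m)^C$, where $C=C(k)$ is sufficiently large, and assume $Q\mu\le1$. Every estimator $P$ of degree $D$ satisfies the following.

\noindent(a) If $n\le\mu^{-k}/Q$, then $\corr(P,\beta^*)\le2\mu$. If also (B) and (C$'$) hold, then $\corr(P,\Sigma\beta^*)\le3L\mu$.

\noindent(b) If $\|\Sigma\|\le L$ and $n\le p\mu^{2-k}/Q$, then $\corr(P,\beta^*)\le2\mu$.

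\noindent When $n\le\mu^{-1/\eps}$, the assumption $|f|\le1-m$ can be dropped by taking $Q=L^C$ with $C=C(f,D,\eps)$.
\end{theorem}
\begin{proof} See \S\ref{pf:lower}.\end{proof}

The margin $m$ is the one used in the minimax bound of \cite{YWCL}. With a margin, $D$ may be a small power of $1/\mu$. Without one, the theorem covers every constant degree, even for noiseless responses.

The matrix $\E[P_k\mid y]$ is an estimator of degree $v$, and by Jensen's inequality it also satisfies Theorem \ref{thm:upper}(b). So for $k\ge3$ and $L=\mu^{-o(1)}$, the two theorems match within one class of estimators, for each design satisfying (A), (B) and (C$'$).

\subsection{Optimal designs}

\begin{theorem}\label{thm:design}
Fix $k\ge3$ and $\gamma\in(0,1/2]$. There are two random designs that, with probability tending to one, have coherence $O(p^{-\gamma}\log p)$ and satisfy respectively
\[
\text{(a)}\ \ n\le p^{\max\{1,\gamma k\}+\eps},\qquad\qquad
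\text{(b)}\ \ \|\Sigma\|=O(1)\ \text{ and }\ n\le p^{1+\gamma(k-2)+\eps}.
\]
For each design there is a polynomial time estimator such that, under the Gaussian prior, $\sin\angle(\widehat\beta,\beta^*)\to0$ in probability for every fixed link of exponent $k$.
\end{theorem}
\begin{proof} See \S\ref{pf:design}.\end{proof}

Theorem \ref{thm:lower} with $\mu=p^{-\gamma}$ shows that low-degree estimators cannot improve the exponents $\gamma k$ and $1+\gamma(k-2)$ on any design. No estimator can improve the exponent $1$. Indeed, the responses take at most $2^n$ values, and $2^{o(p)}$ caps of angle $\pi/4$ cover a vanishing fraction of the sphere. This gives the table in the introduction.

\section{Proofs}

We use the notation
\[
u_i=x_i/\sqrt p,\qquad g=\sqrt p\,\beta^*,\qquad z_i=\la u_i,g\ra,\qquad A=(K-I)/\mu .
\]
Thus $K_{ij}=\la u_i,u_j\ra$, and (A) says $|A_{ij}|\le L$ for all $i,j$.

\subsection{Proof of Lemma \ref{lem:ex}}\label{pf:ex}

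For mutually unbiased bases the coherence is $\mu$, $\Sigma=I$ and $\|R\|=p-1\le\mu^\eps n$. The other designs are random.

For independent covariates, the Hanson--Wright inequality shows that the $A_{ij}$ are uniformly subexponential. In the remaining designs, $A_{ij}$ is a polynomial of degree at most four in independent signs with $\E A_{ij}^2\le1$, so hypercontractivity applies. In all cases the $A_{ij}$ have bounded moments of every fixed order, and $\max|A_{ij}|=O(\log^2p)$ with high probability. This proves (A).

For designs with independent rows, (B) follows from the matrix Chernoff inequality after truncating to $\|u_i\|^2\le2$. For the coded Hadamard design, $\Sigma=I$. For the Toeplitz design, $\|X\|\le\sup_\omega|\sum_l\xi_le^{\mathrm il\omega}|=O(\sqrt{n\log n})$ with high probability, by the Salem--Zygmund inequality.

For (C), note that all rows have the same law. Put $\Gamma=\E uu^\top$ and $U=uu^\top-\Gamma$, so that $\|\Gamma\|_F=\mu$. Let $\sigma^2=\sup_{\|B\|_F=1}\E\la U,B\ra^2$. For independent covariates and for uniform sign vectors, $\sigma^2=O(\|\Gamma\|^2)=O(\mu^4)$. For the rank-one design, each nonconstant monomial in the signs occupies $O(\sqrt p)$ entries of $xx^\top$, so $\sigma^2=O(\mu^3)$. The kernel
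\[
\mathcal R(u,u')=\la u,u'\ra^2/\mu^2-1=\mu^{-2}\big(\la U,U'\ra+\la U,\Gamma\ra+\la U',\Gamma\ra\big)
\]
therefore has operator norm at most $\sigma^2/\mu^2+2\sigma/\mu=O(\mu^{1/2})$. Its Hilbert--Schmidt norm is bounded, so $\tr\mathcal R^4=O(\mu)$.

Now expand $\E\tr R^4$ over quadruples of indices. Every term is $O(1)$. All but a fraction $O(\mu^\eps)$ of the quadruples consist of independent rows, and each of those contributes $\tr\mathcal R^4$. Hence $\E\|R\|^4=O(n^4\mu^\eps)$, and Markov's inequality gives (C).\qed

\subsection{Proof of Lemma \ref{lem:P}}\label{pf:P}

We assume the hypotheses of the lemma, but we use (C) only in the last paragraph. We write $\Ot(a)$ for a quantity of absolute value at most $L^Ca$, where $C$ depends only on fixed parameters such as $k$, $\eps$ and the lengths of tuples.

For a tuple $\alpha=(\alpha_1,\dots,\alpha_r)$ of indices, let $z_\alpha=(z_{\alpha_a})_{a\le r}$, let $A_\alpha$ be the corresponding submatrix of $A$, and let $s_\alpha=\prod_as_{\alpha_a}$. For a graph $G$ on $[r]$, put $A^G(\alpha)=\prod_{ab\in G}A_{\alpha_a\alpha_b}$.

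Say that $F:\R^r\to\R$ has \emph{rank at least $d$} if it is orthogonal, under $Z\sim\mathcal N(0,I_r)$, to all polynomials of degree less than $d$. Ranks add for products of functions of separate variables. Multiplying $F$ by one of its own variables lowers the rank by at most one. The function $\tilde f=f-b_0$ has rank at least $k$.

\begin{lemma}\label{lem:expand}
Assume (A). Let $F$ have rank at least $d$ and satisfy $|F(z)|\le C(1+\|z\|^2)$. If $\alpha$ has distinct entries, then $\E F(z_\alpha)=\Ot(\mu^{d/2})$. If $d=2J$, then
\[
\E F(z_\alpha)=\mu^J\Phi(A_\alpha)+\Ot(\mu^{J+1}),
\]
where $\Phi$ is a polynomial of degree at most $J$ with bounded coefficients that do not depend on $\alpha$. For a simple graph $G$ with $J$ edges, the coefficient of $A^G$ in $\Phi$ is $\E[F(Z)\prod_a\He_{\deg a}(Z_a)]$.
\end{lemma}

\begin{proof}
We expand the density of $z_\alpha$, so $F$ needs no smoothness. Write $A$ for $A_\alpha$. The vector $z_\alpha$ has the law of $(I+\mu A)^{1/2}w$, where $w$ consists of $r$ coordinates of $g$. Under the spherical prior, $w$ has density
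\[
c_p(2\pi)^{-r/2}(1-\|w\|^2/p)_+^{(p-r-2)/2},\qquad c_p=1+O(1/p).
\]
Put $\rho=1/(\mu\sqrt p)\le1$ for this prior, and $\rho=0$, $c_p=1$ for the Gaussian prior. Let $q_\tau=z^\top(I+\tau A)^{-1}z$. On the ball $\|z\|^2\le C_0L$, the density of $z_\alpha$ with respect to $\mathcal N(0,I_r)$ equals $c_pe^{\Psi(\mu)}$, where
\[
\Psi(\tau)=-\frac12\log\det(I+\tau A)+\frac{\|z\|^2-q_\tau}2-\sum_{l\ge2}\frac{(\rho\tau)^{2l-2}q_\tau^l}{2l}+\frac{r+2}2\sum_{l\ge1}\frac{(\rho\tau)^{2l}q_\tau^l}{l}.
\]
The coefficient of $\tau^j$ in $\Psi$ is a polynomial with bounded coefficients, of degree at most $2j$ in $z$ and at most $j$ in $A$. The same is then true of the coefficient $\Lambda_j(A,z)$ of $\tau^j$ in $e^\Psi$.

For $z$ in the ball, $\Psi$ is holomorphic and bounded on a disc $|\tau|\le c/L^2$. By Cauchy's estimates,
\[
e^{\Psi(\mu)}=\sum_{j\le J}\mu^j\Lambda_j+O\big((L^2\mu)^{J+1}\big).
\]
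Both $z_\alpha$ and $Z$ are sub-Gaussian, and $L\ge\log(1/\mu)$. So for large $C_0$, the complement of the ball contributes $O(\mu^{J+1})$ to each integral involved. Therefore, for any fixed $J$,
\[
\E F(z_\alpha)=c_p\sum_{j\le J}\mu^j\,\E[F(Z)\Lambda_j(A,Z)]+\Ot(\mu^{J+1}).
\]
The terms with $2j<d$ vanish, and $c_p=1+O(\mu^2)$. This proves the first two claims, with $\Phi(A)=\E[F(Z)\Lambda_J(A,Z)]$.

In the two series in $\Psi$, the degree in $A$ is always smaller than the power of $\tau$. So the part of $\Lambda_J$ of degree $J$ in $A$ is the same as for $\rho=0$. In that case
\[
\E\big[e^{\Psi(\tau)}e^{\la\lambda,Z\ra-\|\lambda\|^2/2}\big]=e^{\tau\lambda^\top A\lambda/2}.
\]
The coefficient of $\tau^JA^G$ on the right is $\prod_a\lambda_a^{\deg a}$. Since $\E[\He_j(Z_a)e^{\lambda_aZ_a-\lambda_a^2/2}]=\lambda_a^j$, the coefficient of $A^G$ in $\Lambda_J$ is $\prod_a\He_{\deg a}(z_a)$.
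\end{proof}

The next lemma accounts for centering at $\bar y$ in place of $b_0$.

\begin{lemma}\label{lem:signs}
Let $\alpha$ consist of $r$ distinct indices outside $V_0$. Either let $w=1$ and $d=kr$, or let $w=z_iz_j$ and $d=kr+2-2c$, where $c=r+2-|\{\alpha_1,\dots,\alpha_r,i,j\}|$. Then
\[
\E[ws_\alpha]=2^{-r}\sum_{T\subseteq[r]}(-1)^{|T|}\Gamma_T,\qquad
\Gamma_T=\E\Big[w(\bar y-b_0)^{|T|}\prod_{a\notin T}\tilde f(z_{\alpha_a})\Big]=\Ot(\mu^{d/2}).
\]
\end{lemma}

\begin{proof}
The identity follows by conditioning on $g$ and $\bar y$. To bound $\Gamma_T$, write $(\bar y-b_0)^{|T|}$ as an average of products over tuples in $V_0^{|T|}$, and condition on $g$. If the entries of a tuple are distinct and differ from $i,j$, we obtain a function of rank at least $d$. Each entry that repeats $i$, $j$ or an earlier entry lowers this bound by at most $2k$. Tuples with $c'$ such entries form a fraction $O(n^{-c'})=O(\mu^{kc'})$ of all tuples. Lemma \ref{lem:expand} now gives the bound.
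\end{proof}

All cancellation comes from one estimate. By (B) and $n\mu^2\ge1$, we have $\|A\|=\Ot(n\mu)$. So if $W,W'\subseteq[n]$ have size at least $n/(4v)$ and $\varphi=\Ot(1)$, then
\begin{equation}\label{eq:cancel}
\avg_{j\in W'}\Big|\avg_{i\in W}A_{ij}\varphi(i)\Big|\le\frac{\|A\|\,\|\varphi\|_\infty}{\sqrt{|W||W'|}}=\Ot(\mu).
\end{equation}

\begin{lemma}\label{lem:graph}
Let $G$ be a simple graph with $J$ edges. Suppose it has $r$ main vertices of degree $k$, and either zero or two extra vertices of degree one. Let $\alpha$ range over assignments of indices to vertices, where each main vertex takes values in a prescribed class among $V_1,\dots,V_v$ and each extra vertex takes values in $[n]$. Let $Y_\alpha$ be the product of $s_{\alpha_a}$ over the main vertices and of $z_{\alpha_a}$ over the extra vertices. Then
\[
\mu^{-J}\avg_\alpha\mathbf 1\{\alpha\text{ injective}\}A^G(\alpha)\,\E Y_\alpha=(b_k/2)^rh(G)+\Ot(\mu),\qquad h(G):=\avg_\alpha A^G(\alpha)^2 .
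\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:signs} with $d=2J$. Non-injective assignments form a fraction $O(1/n)$, so we may add them to any average of terms of size $\Ot(1)$.

Suppose $T\ne\emptyset$. Choose $a\in T$ and an edge $ab$ of $G$. The quantity $\mu^{-J}\Gamma_T=\Ot(1)$ depends only on the indices outside $T$; set it to zero when these are not distinct. With all indices but $\alpha_a,\alpha_b$ fixed, the summand has the form
\begin{equation}\label{eq:split}
A_{\alpha_a\alpha_b}\,\varphi(\alpha_a)\,\psi(\alpha_b),\qquad\varphi,\psi=\Ot(1).
\end{equation}
Its average is $\Ot(\mu)$ by \eqref{eq:cancel}.

For $T=\emptyset$, Lemma \ref{lem:expand} gives $\mu^{-J}\Gamma_\emptyset=\Phi(A_\alpha)+\Ot(\mu)$, and the coefficient of $A^G$ in $\Phi$ is $b_k^r$. Any other monomial of $\Phi$ has degree at most $J$, so it omits some edge $ab$ of $G$. Its product with $A^G$ again has the form \eqref{eq:split}.
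\end{proof}

We now compute three moments, conditionally on the partition. Let $H$ be the graph on $[v]$ made of $\ell$ consecutive copies of $H_0$, with the last vertex of each copy joined to the first vertex of the next. It is simple and bipartite. The vertices $1$ and $v$ have degree $k-1$, and all others have degree $k$. Adjacent vertices differ by less than $2k$, and for $k\ge2$ consecutive vertices are adjacent. From the definitions,
\[
P_k=\mu^{-kv/2-1}\avg_{\alpha\in V_1\times\dots\times V_v}s_\alpha A^H(\alpha)\,u_{\alpha_1}u_{\alpha_v}^\top,\qquad t=\mu^{-1}\avg_{i\in[n]}z_iu_i .
\]
Put $\theta=(b_k/2)^v\ge0$.

\medskip\noindent{\bf The cross moment.}
Let $G_1$ be $H$ with a pendant vertex attached to each of $1$ and $v$. We have
\[
t^\top P_kt=\mu^{-kv/2-1}\avg_{\alpha,i,j}s_\alpha z_iz_jA^H(\alpha)\frac{K_{i\alpha_1}}\mu\frac{K_{j\alpha_v}}\mu .
\]
Lemma \ref{lem:graph} evaluates the terms with distinct indices. Terms with $c\in\{1,2\}$ coincidences form a fraction $O(n^{-c})$. They lose a factor $\mu^{-c}$ in Lemma \ref{lem:signs}, and at most another factor $\mu^{-c}$ from diagonal entries of $K$. Since $n\mu^2\ge\mu^{-\eps}$, we get
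\begin{equation}\label{eq:m1}
\E[t^\top P_kt]=\theta h(G_1)+\Ot(\mu^\eps).
\end{equation}

\medskip\noindent{\bf The second moment.}
Let $G_2$ consist of two copies of $H$, with the two copies of $1$ joined and the two copies of $v$ joined. It is simple and $k$-regular. We have
\[
\|P_k\|_F^2=\mu^{-kv}\avg_{\alpha,\alpha'}s_\alpha s_{\alpha'}A^H(\alpha)A^H(\alpha')\frac{K_{\alpha_1\alpha_1'}}\mu\frac{K_{\alpha_v\alpha_v'}}\mu .
\]
Group the terms by $S=\{a:\alpha_a=\alpha_a'\}$. By Lemma \ref{lem:graph}, the group $S=\emptyset$ has expectation $\theta^2h(G_2)+\Ot(\mu)$.

Let $S\ne\emptyset$ and $e=|S\cap\{1,v\}|$. Because $s_i^2=1$, the expectation $\E[s_\alpha s_{\alpha'}]$ does not depend on the indices at positions in $S$. By Lemma \ref{lem:signs} it is $\Ot(\mu^{k(v-|S|)})$. The group forms a fraction $O(n^{-|S|})$ of all terms and contains $e$ diagonal entries of $K$. Its contribution is therefore
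\begin{equation}\label{eq:overlap}
(n\mu^k)^{-|S|}\mu^{-e}\times\big(\text{an average of terms of size }\Ot(1)\big).
\end{equation}
If $k=1$, then $e=|S|$ and \eqref{eq:overlap} is $\Ot(\mu^\eps)$. Let $k\ge2$, so that $n\mu^k\ge\mu^{-\eps}$. If $e=0$ or $|S|\ge1+2/\eps$, then \eqref{eq:overlap} is again $\Ot(\mu^\eps)$. In the remaining case it suffices to show that the average is $\Ot(\mu^e)$.

Suppose $e=2$. Let $\{1,\dots,a\}$ and $\{b,\dots,v\}$ be the maximal initial and final segments of $S$. Then $a+1,b-1\notin S$. The choice of $\ell$ gives $b-a>v-1-2/\eps>2k+2$, so no edge of $H$ joins $\{a,a+1\}$ to $\{b-1,b\}$. Fix all indices except $\alpha_a=\alpha'_a$, $\alpha_{a+1}$, $\alpha_{b-1}$ and $\alpha_b=\alpha'_b$. In particular, $\alpha'_{a+1}$ and $\alpha'_{b-1}$ are fixed. The term being averaged has the form
\[
A_{\alpha_a\alpha_{a+1}}\varphi(\alpha_a)\cdot A_{\alpha_b\alpha_{b-1}}\varphi'(\alpha_b)\cdot\psi(\alpha_{a+1},\alpha_{b-1}),\qquad\varphi,\varphi',\psi=\Ot(1).
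\]
Here $\psi$ contains the normalized expectation and the constraints $\alpha_{a+1}\ne\alpha'_{a+1}$ and $\alpha_{b-1}\ne\alpha'_{b-1}$. Average over $\alpha_a$ and $\alpha_b$ first, and then bound $\psi$ by its supremum. Two uses of \eqref{eq:cancel} give $\Ot(\mu^2)$. If $e=1$, the same argument at one end gives $\Ot(\mu)$. Hence
\begin{equation}\label{eq:m2}
\E\|P_k\|_F^2=\theta^2h(G_2)+\Ot(\mu^\eps).
\end{equation}

\medskip\noindent{\bf The target.}
We have $t=Bg$ with $B=\Sigma/(p\mu)$, and $\|B\|=\|K\|/(n\mu)\le L\mu$. Under either prior,
\begin{equation}\label{eq:m3}
\E\|t\|^2=\tr B^2=\avg_{i,j}\frac{K_{ij}^2}{\mu^2}=\avg_{i,j}A_{ij}^2+\Ot(\mu^\eps),\qquad \operatorname{Var}\|t\|^2\le2\tr B^4=\Ot(\mu^2).
\end{equation}

Finally, (C) shows that the matrix $(A_{ij}^2-1)$ has norm at most $\eta n+L^2$. In $h(G)$, replace the factors $A^2_{\alpha_a\alpha_b}$ by $1$ one at a time. Since $G$ is simple, the argument of \eqref{eq:cancel} bounds each change by $\Ot(\eta+1/n)$. So $h(G_1)$, $h(G_2)$ and $\avg A_{ij}^2$ all equal $1+\Ot(\eta+1/n)$. Expanding $\|P_k-\theta tt^\top\|_F^2$ and using \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3} proves the lemma.\qed

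\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

(a) We may assume that $L^{C'}\mu\le1$ for any fixed $C'$, since otherwise the bound exceeds one for large $C$. Put $\delta=\eta+\mu^\eps$ and note that $\theta\ge(2L)^{-v_k}$. Lemma \ref{lem:P} applies at every order $j\le k$, and for $j<k$ it gives $\E\|P_j\|_F^2=\Ot(\delta)$. By Markov's inequality, outside an event of probability $\Ot(\delta)$,
\[
\|P_j\|_F<\tfrac12(2L)^{-v_j}\ \ (j<k),\qquad\|t\|^2\ge\tfrac34,\qquad\|P_k-\theta tt^\top\|_F\le\theta/4 .
\]
When these hold, the algorithm selects $j=k$, and Wedin's theorem gives $\sin\angle(\widehat\beta,t)\le C\|P_k-\theta tt^\top\|_F/\theta$. Squaring and taking expectations proves the first claim.

If $\mu=p^{-1/2}$, then $t=\Sigma\beta^*$ and $\E\la t,\beta^*\ra=\avg_iK_{ii}=1+O(L\mu)$. Hence $\E\|t-\beta^*\|^2=\Ot(\delta)$, which gives the second claim.

(b) Equations \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3} do not use (C). They show that the denominator of $\corr(P_k,t)$ is $\Ot(1)$. Averaged over the random partition, $h(G_1)$ equals the mean of $A^{G_1}(\alpha)^2$ over all $\alpha\in[n]^{v+2}$, up to $\Ot(1/n)$.

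The graph $G_1$ is bipartite with two parts of size $r=v/2+1$. The weights $W_{ij}=A_{ij}^2/L^2$ lie in $[0,1]$, so adding edges can only decrease a product of weights. Two applications of Jensen's inequality give
\[
\avg_\alpha A^{G_1}(\alpha)^2\ge\avg_{i_1,\dots,i_r,j_1,\dots,j_r}\prod_{a,b\le r}W_{i_aj_b}\ge\Big(\avg_{i,j}W_{ij}\Big)^{r^2}\ge(2L)^{-2r^2},
\]
where the last step uses (C$'$). When $L^C\mu\le1$ for large $C$, the main term of \eqref{eq:m1} dominates its error, and the claim follows.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

In this proof $\alpha$ and $\gamma$ are subsets of $[n]$ of size at most $D$, and $y_\gamma=\prod_{i\in\gamma}y_i$. We construct a random matrix $W$ of small norm that has the same correlation as $gg^\top-I$ with every $y_\gamma$.

\medskip\noindent{\bf A dual certificate.}
Regard $\mathsf M_\gamma=\E y_\gamma=\E\prod_{i\in\gamma}f(z_i)$ as a function of the entries $E_{ij}$, $i\le j$, of $E=K-I$. Let $\mathsf C_\alpha$ be the joint cumulant of $(f(z_i))_{i\in\alpha}$. Thus $\mathsf M_\gamma$ is the sum, over partitions of $\gamma$, of the product of the $\mathsf C_\alpha$ over the blocks. Put $\kappa_\emptyset=0$ and
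\[
\kappa_\alpha=\sum_{i\le j\text{ in }\alpha}\frac{\partial\mathsf C_\alpha}{\partial E_{ij}}\,(u_iu_j^\top+u_ju_i^\top).
\]
For a symmetric matrix $N$, give $g$ the covariance $I+\tau N$ and differentiate $\mathsf M_\gamma$ at $\tau=0$. The score is $\frac12\la N,gg^\top-I\ra$, and $E_{ij}$ has derivative $u_i^\top Nu_j$. The product rule then gives
\begin{equation}\label{eq:dual}
\E[(gg^\top-I)y_\gamma]=\sum_{\alpha\subseteq\gamma}\kappa_\alpha\mathsf M_{\gamma\setminus\alpha}.
\end{equation}

Generate each response as follows. With probability $m$, let $y_i$ be a uniform sign and put $\xi_i=y_i/m$. Otherwise draw $y_i$ with mean $f(z_i)/(1-m)$ and put $\xi_i=0$. Given $g$, the variables $\xi_i$, $\xi_iy_i$ and $\xi_i^2$ have means $0$, $1$ and $1/m$. Let $\xi_\alpha=\prod_{i\in\alpha}\xi_i$ and $W=\sum_\alpha\kappa_\alpha\xi_\alpha$. Then $\E[Wy_\gamma]$ equals the right side of \eqref{eq:dual}. The $\xi_\alpha$ are orthogonal, so for every symmetric $B$ and every estimator $P$ of degree $D$,
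\begin{equation}\label{eq:cs}
\big(\E\la P,B(gg^\top-I)B\ra\big)^2=\big(\E\la P,BWB\ra\big)^2\le\E\|P\|_F^2\sum_\alpha m^{-|\alpha|}\|B\kappa_\alpha B\|_F^2 .
\end{equation}

\medskip\noindent{\bf Bounding the cumulants.}
Let $|\alpha|=r$. The Gaussian density shows that $\mathsf M_\alpha$ is holomorphic on the polydisc $\max|E_{ij}|<1/(2r)$. The derivative of this density in $E_{ij}$ is its second derivative in $z_i,z_j$, halved when $i=j$. Hence
\[
\mathsf M_\alpha=\sum_Gc_GE^G,\qquad c_G=\frac{\prod_{i\in\alpha}b_{\deg i}}{2^{\#\text{loops}}\prod_{i\le j}n_{ij}!},
\]
where $G$ ranges over multigraphs on $\alpha$ with multiplicities $n_{ij}$, and a loop adds two to the degree. We have $|b_j|\le\sqrt{j!}$ and $(\deg i)!\le r^{\deg i}(2n_{ii})!\prod_{j\ne i}n_{ij}!$. These give $|c_G|\le r^J$ when $G$ has $J$ edges.

The coefficients $c_G$ are multiplicative over components, so $\mathsf C_\alpha$ is the same sum restricted to connected $G$. If a connected $G$ has an edge and $c_G\ne0$, then all its degrees are at least $k$, and so $J\ge kr/2$.

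Let $r\ge2$. Differentiation in $E_{ij}$ removes one edge of $G$. What remains contains a spanning forest $F$ with exactly two trees, which uses $r-2$ edges. Bound the other $J-r+1$ edges by $L\mu$. There are at most $r^{2J}$ multigraphs with $J$ edges, and $Q\mu\le1$ implies $4D^3L\mu\le1$. Therefore
\[
\Big|\frac{\partial\mathsf C_\alpha}{\partial E_{ij}}\Big|\le\max_F|E^F|\sum_{J\ge kr/2}Jr^{3J}(L\mu)^{J-r+1}\le(LD)^{C_0r}\mu^{(k-2)r/2+1}\max_F|E^F|,
\]
with $C_0=C_0(k)$. For $r=1$ the same series gives the bound $(LD)^{C_0}\mu^{k/2-1}$.

Put $\Delta=\max_i\sum_{j\ne i}K_{ij}^2$. For a fixed labelled forest with two trees, sum $(E^F)^2$ over its injective embeddings in $[n]$ by removing one leaf at a time. The result is at most $n^2\Delta^{r-2}$. There are at most $r^{2r}$ such forests. Let $\omega=\max_i\|Bu_i\|$ and $Q_0=(LD/m)^{C_1}$, with $C_1=C_1(k)$ large. We obtain
\begin{align}
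\sum_\alpha m^{-|\alpha|}\|B\kappa_\alpha B\|_F^2
&\le\omega^4\Big(Q_0n\mu^{k-2}+Q_0^2n^2\mu^{2k-2}\sum_{r\ge2}(Q_0\Delta\mu^{k-2})^{r-2}\Big)\notag\\
&\le\omega^4\big(Q_0n\mu^{k-2}+2Q_0^2n^2\mu^{2k-2}\big),\label{eq:sum}
\end{align}
provided $Q_0\Delta\mu^{k-2}\le1/2$.

\medskip\noindent{\bf The two cases.}
In case (a) we have $\Delta\le L^2n\mu^2$. In case (b) we have $\Delta\le\max_i(n/p)u_i^\top\Sigma u_i\le2Ln/p$. So the proviso holds in both cases once the exponent in $Q$ is large. Since $p\mu^2\ge1$, both cases also have $n\le p\mu^{2-k}/Q$.

Take $B=I$. Then $\omega^2\le2$, and \eqref{eq:sum} is at most $(p+p^2\mu^2)/2\le p^2\mu^2$. Also $\|I\|_F=\sqrt p\le p\mu$ and $\E\|g\|^4\ge p^2$. By \eqref{eq:cs}, $\corr(P,g)\le2\mu$.

For the second claim in (a), take $B=\Sigma/(p\mu)$, so that $t=Bg$. Conditions (B) and (C$'$) give $\|B\|\le L\mu$ and $\tr B^2\ge1/4$. Now $\omega^2\le2L^2\mu^2$ and $n\mu^k\le1/Q$, so \eqref{eq:sum} is at most $\mu^2/16$. Since $\E\|t\|^4\ge(\tr B^2)^2$ and $\|B^2\|_F\le L\mu(\tr B^2)^{1/2}$,
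\[
\corr(P,t)\le\frac{\|B^2\|_F+\mu/4}{\tr B^2}\le3L\mu .
\]

\medskip\noindent{\bf Links without a margin.}
We replace the label noise by functions of high rank. Fix an integer $J$. Both weights $(1\pm f)/2$ have positive mass on some bounded interval, so their moment matrices on it are nonsingular. Hence there are bounded functions $\chi(\cdot,\pm1)$ with
\[
\E\Big[\chi(Z,\pm1)\frac{1\pm f(Z)}2\He_j(Z)\Big]=\pm\frac12\mathbf 1\{j=0\},\qquad0\le j<2J .
\]
Put $\xi_i=\chi(z_i,y_i)$. Then $\E[\xi_i\mid z_i]$ and $\E[\xi_iy_i\mid z_i]-1$ have rank at least $2J$. By Lemma \ref{lem:expand},
\[
\E[\xi_\alpha y_\gamma]=\mathbf 1\{\alpha\subseteq\gamma\}\mathsf M_{\gamma\setminus\alpha}+\Ot(\mu^J),\qquad\E[\xi_\alpha\xi_{\alpha'}]=\Ot(\mu^J)\quad(\alpha\ne\alpha').
\]
The matrix $(\mathbf 1\{\alpha\subseteq\gamma\}\mathsf M_{\gamma\setminus\alpha})$ has the form $I+N$ with $N^{D+1}=0$ and $\|N\|\le(n+1)^D$. So its inverse has norm at most $(D+1)(n+1)^{D^2}$.

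Since $n\le\mu^{-1/\eps}$, we can choose $J$, and then the exponent in $Q$, so that both error matrices have norm less than one quarter of the reciprocal of this bound. The equations $\E[Wy_\gamma]=\E[(gg^\top-I)y_\gamma]$ then have an exact solution $W=\sum_\alpha\kappa'_\alpha\xi_\alpha$, where $(\kappa'_\alpha)$ is the image of $(\kappa_\alpha)$ under a scalar matrix of norm at most two. The Gram matrix of the $\xi_\alpha$ has bounded norm. Therefore
\[
\E\|BWB\|_F^2\le C(f,D,\eps)\sum_\alpha\|B\kappa_\alpha B\|_F^2 .
\]
This replaces \eqref{eq:cs}. The rest of the proof did not use the margin.\qed

\subsection{Proof of Theorem \ref{thm:design}}\label{pf:design}

For $\gamma=1/2$, use a standard Gaussian design and Theorem \ref{thm:upper}. Let $\gamma<1/2$ and $d=\lceil p^{2\gamma}\rceil$. We describe the normalized rows $u_i$.

\medskip\noindent{\bf Batches.}
A \emph{batch} on a set $I$ of between $d$ and $4d$ coordinates consists of $n_0=\lceil d^{k/2}p^{\eps/2}\rceil$ rows with independent $\mathcal N(0,1/|I|)$ entries on $I$ and zeros elsewhere. Condition on $g$, and suppose that
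\begin{equation}\label{eq:radius}
r_I^2:=\|g_I\|^2/|I|=1+O(d^{-1/2}\log p).
\end{equation}
With probability tending to one, this holds simultaneously for any $O(p)$ prescribed sets of size at least $d$.

A batch is an instance of \eqref{model} in dimension $|I|$. Its unit parameter is $\vartheta_I=g_I/\|g_I\|$, and its design is $r_I$ times a standard Gaussian one. By Lemma \ref{lem:ex}, applied with a smaller $\eps$, and by \eqref{eq:radius}, it satisfies (A)--(C) with high probability, with $\mu=|I|^{-1/2}$, polylogarithmic $L$ and polynomially small $\eta$.

The leading singular vector of $P_k$ does not change when the design is rescaled, so we can compute it without knowing $r_I$. The estimator is rotation equivariant and the design is rotation invariant. Hence the guarantee of Lemma \ref{lem:P} for the spherical prior holds for each fixed $\vartheta_I$. For some $c>0$, a batch therefore estimates $\vartheta_I$ up to sign with error at most $d^{-c}$, with probability tending to one. Different batches are independent given $g$.

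\medskip\noindent{\bf Design (a).}
Use one batch on $I=\{1,\dots,d\}$ to obtain an estimate $\widehat\vartheta$ of $\pm\vartheta_I$. Add $\lceil p^{1+\eps/2}\rceil$ rows
\[
u_i=\big(a_i/\sqrt{2d},\ a_i'/\sqrt{2(p-d)}\big),
\]
where $a_i\in\R^d$ and $a_i'\in\R^{p-d}$ are independent standard Gaussian vectors. Bernstein's inequality gives the bound on the coherence. On the added rows compute
\[
w=\avg_iy_i\,\He_{k-1}(\la a_i,\widehat\vartheta\ra)\,a_i' .
\]
Let $\sigma^2=(r_I^2+r_{I^c}^2)/2$. Gaussian integration by parts gives
\[
\E[w\mid g,\widehat\vartheta]=\frac{(r_I\la\widehat\vartheta,\vartheta_I\ra)^{k-1}r_{I^c}}{(\sqrt2\sigma)^k}\,\E[f(\sigma Z)\He_k(Z)]\;\vartheta_{I^c}.
\]
The expectation on the right is continuous in $\sigma$, by a change of variables. So the coefficient of $\vartheta_{I^c}$ tends to $2^{-k/2}|b_k|$ in absolute value. The conditional mean squared deviation of $w$ is $O(p^{-\eps/2})$. Since $\|g_I\|/\|g\|\to0$, the vector $(0,w)$ estimates the line spanned by $\beta^*$ consistently.

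\medskip\noindent{\bf Design (b).}
Split the coordinates into groups $I_1,\dots,I_N$ of sizes between $d$ and $2d$. Take $\lceil\log^2p\rceil$ batches on each union $I_j\cup I_{j+1}$. Then
\[
n\asymp(p/d)\,n_0\log^2p=o(p^{1+\gamma(k-2)+\eps}).
\]
The coherence is again $O(d^{-1/2}\log p)$. With high probability, every batch has $\|\sum u_iu_i^\top\|=O(n_0/d)$. Each coordinate lies in at most two unions, so $\|\Sigma\|=O(1)$.

For each union, choose an estimate that lies within $2d^{-c}$, up to sign, of more than half of the estimates for that union. By Hoeffding's inequality and a union bound, all the chosen estimates have error at most $3d^{-c}$ with probability tending to one.

The true unit vectors of two consecutive unions restrict to positive multiples of one vector on their common group. By \eqref{eq:radius}, both restrictions have norm at least $1/2$. We can therefore align the signs of all the estimates, one after another, by requiring positive inner products on the common groups. Multiply each estimate by the square root of the size of its union, and read each group from one union that contains it. By \eqref{eq:radius}, the resulting vector equals $\pm g$ up to an error $o(\|g\|)$.\qed

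\end{document}
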